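# Certifying a Markov Network from Approximate Conditional Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a probabilistic model in which every conditional independence relation displayed by an undirected graph holds up to a threshold $\epsilon$, measured by conditional mutual information. If the graph is chordal and has $n$ nodes, the model is within cross-entropy $n\epsilon$ of one in which the relations hold exactly. We ask how small the threshold must be for other graphs.

We determine the worst-case order of growth. Consider $n$ binary variables and graphs of treewidth at most $w$, where $80\le w\le n$ and $n$ is large. The largest threshold $\tau$ that guarantees a fixed total variation accuracy $\delta\in(0,1)$ satisfies
$$c\,n\,2^{cw}\le\log_2\log_2(1/\tau)\le C\,n\,2^{w},$$
where $c,C>0$ depend only on $\delta$. The threshold is thus triply exponentially small in $n$ for unrestricted graphs. It is doubly exponentially small even for some graphs of degree three and bounded treewidth.

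Strict positivity does not help. However, if all single-variable conditional probabilities are bounded below by a constant, a threshold of $2^{-O(w)}n^{-3}$ suffices. The exponential dependence on $w$ is necessary even when that constant is $1/4$.

**Keywords:** Markov networks, conditional independence, independence maps, Hammersley–Clifford theorem, treewidth, learning.

## 1 Introduction

A Markov network is used in two ways. Its graph lists conditional independence relations, and its distribution stands in for the domain being modeled. Learning methods pass from the first use to the second: they establish that the relations hold, and conclude that the domain can be represented on the graph. Since relations can only be established up to a threshold, this step presumes that a model which nearly satisfies them is near a model which satisfies them exactly.

Xiang and Wong [15] search among chordal graphs, where the presumption is correct. There the cross-entropy between a model and its projected distribution is a sum of conditional mutual informations. Most graphs have no such formula. The usual justification for them is the Hammersley–Clifford theorem [11], which concerns exact relations only.

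In this paper we ask what threshold makes the step valid. We grant the learner as much as independence testing could provide: *every* relation displayed by the graph, whatever the sizes of the sets involved, holds up to $\epsilon$. We ask only for a nearby model in which the relations hold exactly. That model need not be positive and need not factorize.

Our main result is that the threshold may have to be doubly exponentially small in $n2^{\Omega(w)}$, where $w$ is the treewidth, and that a threshold doubly exponentially small in $n2^w$ always suffices for binary variables. In particular, there are strictly positive models on $n$ binary variables in which every displayed relation holds up to
$$2^{-2^{2^{\Omega(n)}}},$$
although every model that satisfies the relations exactly is at total variation distance more than $0.99$. We also show that a constant lower bound on conditional probabilities changes the answer to a single exponential in $w$, up to a polynomial in $n$. The lower bounds concern graphs that we construct, and not every graph of a given treewidth.

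Section 2 fixes terminology. Section 3 restates independence as a set of quadratic identities. Section 4 gives a threshold that suffices for all models, and Section 5 shows that one of this form is necessary. Section 6 treats uniformly positive models. Section 7 compares the results with earlier work.

## 2 Background and Terminologies

Let $N$ be a set of $n$ discrete variables, each with at most $q$ values, where $q\ge2$. A *configuration* $x$ assigns a value to every variable, and $x_U$ is its restriction to $U\subseteq N$. A *model* is a probability distribution $P$ on configurations. It is *$\gamma$-positive* if it is strictly positive and $P(x_v\mid x_{N\setminus\{v\}})\ge\gamma$ for all $v$ and $x$. By averaging, the same bound then holds given any subset of the other variables.

We write $K(P,Q)$ for the Kullback–Leibler cross-entropy, in natural units, and $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$ for the total variation distance. Pinsker's inequality states that $\|P-Q\|\le\sqrt{K(P,Q)/2}$.

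Let $G$ be a graph on $N$. A set is *complete* if its members are pairwise linked. For disjoint sets, $\langle X|Z|Y\rangle$ means that every path from $X$ to $Y$ meets $Z$. The graph is an *independence map* (I-map) of $Q$ if $X$ and $Y$ are independent given $Z$ whenever $\langle X|Z|Y\rangle$ [14]. We then call $(G,Q)$ a *Markov network*, whether or not $G$ is chordal. The *defect* and the *distance* of a model $P$ are
$$\operatorname{def}_G(P)=\max_{\langle X|Z|Y\rangle}I(X;Y\mid Z),\qquad \operatorname{dist}_G(P)=\min\{\|P-Q\|: G\text{ is an I-map of }Q\}.$$

Let $\tau(n,w,\delta)$ be the supremum of those $\epsilon$ for which $\operatorname{def}_G(P)\le\epsilon$ implies $\operatorname{dist}_G(P)\le\delta$, for all models on $n$ binary variables and all graphs of treewidth at most $w$.

A *separation* is a partition $(X,Z,Y)$ of $N$ with no link between $X$ and $Y$. Whenever $\langle X|Z|Y\rangle$, the sets $X$ and $Y$ can be enlarged to form a separation. The defect is therefore attained at a separation. For a separation, put
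$$\tilde P(x)=P(x_{X\cup Z})P(x_{Y\cup Z})/P(x_Z),$$
with value zero if $P(x_Z)=0$. Then $I(X;Y\mid Z)=K(P,\tilde P)=H(\tilde P)-H(P)$, where $H$ denotes entropy.

The graph $G$ has *treewidth* at most $w$ if it lies in a chordal graph whose complete sets have at most $w+1$ members. This is the case if there is a sequence of sets (*bags*) of size at most $w+1$ such that every link lies in a bag and every variable occupies consecutive bags.

Given such a chordal graph, order $N$ so that the earlier neighbors $\pi(v)$ of each $v$ form a complete set of it. The *projected distribution* is
$$P'(x)=\prod_v P(x_v\mid x_{\pi(v)}),$$
where undefined conditional distributions are chosen arbitrarily.

Proposition 1 is the familiar fact that settles the chordal case, since a chordal graph is an I-map of the distribution projected on it.

**Proposition 1** *The projected distribution satisfies $K(P,P')\le n\operatorname{def}_G(P)$.*

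Proof:

By the chain rule, $K(P,P')=\sum_v I(v;E_v\mid\pi(v))$, where $E_v$ consists of the variables that precede $v$ and are not in $\pi(v)$. It suffices to show $\langle v|\pi(v)|E_v\rangle$ in the chordal graph, and hence in $G$.

Suppose some path from $v$ to $E_v$ avoids $\pi(v)$, and take a shortest one. Its latest variable is not interior, since the two neighbors of that variable on the path would be linked. So the latest variable is $v$, and the next variable on the path is in $\pi(v)$. This is a contradiction. □

## 3 Exchanges and Closed Sets

Suppose the set on which configurations $x$ and $y$ differ is split into parts $D_1$ and $D_2$ with no link between them. Swapping the values of $x$ and $y$ on $D_1$ gives configurations $x'$ and $y'$. We call this an *exchange*. Swapping on $D_2$ gives the same unordered pair, and a second exchange restores $x$ and $y$. An exchange is *trivial* if one part is empty. Otherwise the four configurations are distinct.

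The *exchange identity* for a function $W$ is
$$W(x)W(y)=W(x')W(y').$$
A complete set cannot meet both $D_1$ and $D_2$. Hence every product of functions of complete sets satisfies all exchange identities. Let $\eta(P)$ be the largest value of $|P(x)P(y)-P(x')P(y')|$ over all exchanges.

Lemma 2 relates this quantity to the defect. It includes the known fact that $G$ is an I-map of $P$ iff $\eta(P)=0$ [3].

**Lemma 2** *Let $P$ and $Q$ be models with $M$ configurations. Then*

1. $\eta(Q)\le2\|P-Q\|+\sqrt{2\operatorname{def}_G(P)}$;
2. $\operatorname{def}_G(P)\le M^{5/4}\eta(P)^{1/4}$.

Proof:

(1) For a nontrivial exchange, take the separation with $X=D_1$ and $Y=D_2$. Its $\tilde P$ satisfies the identity. The error for $Q$ is therefore at most the sum of $|Q-\tilde P|$ over four distinct configurations, which is at most $2\|Q-\tilde P\|$. Now apply the triangle inequality and Pinsker's inequality.

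(2) Fix a separation and a configuration $x$. The quantity
$$P(x_Z)P(x)-P(x_{X\cup Z})P(x_{Y\cup Z})$$
is a sum of exchange errors, one for each $y$ with $y_Z=x_Z$. Both $P(x)$ and $\tilde P(x)$ lie in $[0,P(x_Z)]$. Hence
$$|P(x)-\tilde P(x)|\le\min\{P(x_Z),\,M\eta(P)/P(x_Z)\}\le\sqrt{M\eta(P)}.$$
Since $\int_0^1(1+\ln u)^2du=1$, the Cauchy–Schwarz inequality gives $|u\ln u-u'\ln u'|\le|u-u'|^{1/2}$ on $[0,1]$. Summing over $x$, we obtain $H(\tilde P)-H(P)\le M(M\eta(P))^{1/4}$. □

A set $S$ of configurations is *closed* if every exchange of two members yields two members. The support of a model with I-map $G$ is closed. Fixing the values of some variables turns a closed set into a closed set for the graph on the remaining variables.

Lemma 3 says that, on a graph with few colors, a closed set cannot omit one configuration without omitting many.

**Lemma 3** *Let $S$ be closed and let $x\notin S$.*

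1. *If $U$ is a nonempty set of pairwise unlinked variables, there is a $v\in U$ such that no member of $S$ agrees with $x$ on $(N\setminus U)\cup\{v\}$.*
2. *If $G$ is $\chi$-colorable and $P$ is $\gamma$-positive, then $P(S)\le1-\gamma^\chi$.*

Proof:

(1) Otherwise, for each $v\in U$ some $y^v\in S$ agrees with $x$ outside $U$ and at $v$. Two members of $S$ that agree outside $U$ can exchange any single variable of $U$. Start from one of the $y^v$ and take in the value of each $v$ from $y^v$ in turn. We reach $x$ without leaving $S$, a contradiction.

(2) Let $U_1,U_2,\dots$ be the nonempty color classes. Draw $y$ from $P$. Let $x^j$ equal $y$ on the first $j$ classes and $x$ elsewhere. If $x^{j-1}\notin S$, part (1) supplies $v\in U_j$ such that $y_v=x_v$ implies $x^j\notin S$. The choice of $v$ depends only on the values of $y$ on earlier classes, so this event has conditional probability at least $\gamma$. Since $x^0=x$, we have $y\notin S$ with probability at least $\gamma^\chi$. □

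Lemma 4 turns any constant distance into a distance near one.

**Lemma 4** *Let $P$ have defect $\epsilon$ and distance at least $d$ on $G$. Take $J$ independent copies of $P$ on disjoint copies of $G$, together with any number of isolated independent fair bits. The resulting model has defect at most $J\epsilon$ and distance at least $1-(1-d^2)^{J/2}$.*

Proof:

Conditional mutual information adds over independent copies, which gives the first claim.

A model with the new graph as an I-map is the product of its marginals on the copies and on the isolated bits. Each marginal on a copy has I-map $G$. The affinity $A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ is multiplicative over products and satisfies the standard inequalities
$$1-\|P-Q\|\le A(P,Q)\le(1-\|P-Q\|^2)^{1/2}.$$
Apply the right inequality to each copy and the left one to the product. □

## 4 A Threshold That Always Suffices

To repair a model, we discard the very small entries in the tables of its projected distribution and adjust the others. Theorem 5 shows that this succeeds if the cut is made at a wide enough gap among the entries.

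**Theorem 5** *Let $G$ have treewidth at most $w$, and let $m=nq^{w+1}$ and $0<\delta<1$. If*
$$\operatorname{def}_G(P)\le(\delta/4m)^{3^{m+1}},$$
*then $\operatorname{dist}_G(P)\le\delta$.*

Proof:

Put $\epsilon=\operatorname{def}_G(P)$ and $\lambda=\ln(4m/\delta)$. By Proposition 1 and Lemma 2, we have $\|P-P'\|\le\sqrt{n\epsilon/2}$ and $\eta(P')\le3\sqrt{n\epsilon}$.

The tables $P(x_v\mid x_{\pi(v)})$ have at most $m$ entries in all, and $P'(x)$ is the product of the entries in $n$ distinct positions. List the negative logarithms of the entries as $\phi_1\le\phi_2\le\cdots$, allowing $\infty$. Let $\Phi_j=\phi_1+\dots+\phi_j$.

Let $j\ge0$ be the first index with $\phi_{j+1}>2\Phi_j+\lambda$, or the last index if there is none. For $i<j$ we have $\Phi_{i+1}\le3\Phi_i+\lambda$. Hence $\Phi=\Phi_j$ satisfies $2\Phi+\lambda\le3^m\lambda$.

Put $\rho=\delta/(4n(2m)^m)$. Since $\ln(9n)\le2\lambda$, $\ln(1/\rho)\le(m+1)\lambda$ and $m\ge2$,
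$$\ln(9n)+2\ln(1/\rho)+4\Phi\le2(m+1)\lambda+2\cdot3^m\lambda\le3^{m+1}\lambda.$$
The hypothesis therefore gives $3\sqrt{n\epsilon}\le\rho e^{-2\Phi}$. In particular, $\eta(P')\le\rho e^{-2\Phi}$ and $\|P-P'\|\le\delta/4$.

Let $S$ be the set of configurations that use only the first $j$ entries. Under $P'$, the probability of using an entry is at most the entry itself. Hence $P'(S)\ge1-me^{-\lambda}=1-\delta/4$. Moreover, $P'\ge e^{-\Phi}$ on $S$ and $P'<e^{-2\Phi-\lambda}$ outside $S$.

For an exchange of $x,y\in S$, the ratio $P'(x')P'(y')/(P'(x)P'(y))$ is within $\rho$ of one. Its numerator thus exceeds $e^{-2\Phi-\lambda}$, so $x',y'\in S$. Therefore $S$ is closed.

Taking logarithms of these ratios, we find that every coordinate of $A\phi$ is at most $2\rho$ in absolute value. Here $\phi=(\phi_1,\dots,\phi_j)$, and $A$ has one row for each exchange within $S$, with integer entries between $-2$ and $2$.

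Choose a largest nonsingular square submatrix of $A$. There is a vector $\xi$, supported on its columns, with $A\xi=A\phi$ on its rows and therefore on all rows. (If $A=0$, take $\xi=0$.) The determinant of the submatrix is a nonzero integer, so Cramer's rule gives $|\xi_i|\le(2m)^m\rho=\delta/(4n)$.

Replace each retained entry $e^{-\phi_i}$ by $e^{-\phi_i+\xi_i}$, replace the others by zero, and normalize the product to obtain $Q$. Since $S$ is closed and $A(\phi-\xi)=0$, all exchange identities hold for $Q$. Thus $G$ is an I-map of $Q$.

Before normalization, each value on $S$ has changed by a factor between $e^{-\delta/4}$ and $e^{\delta/4}$. Hence $Q\ge e^{-\delta/2}P'$ on $S$, and $\|P'-Q\|\le\delta/2+\delta/4$. It follows that $\|P-Q\|\le\delta$. □

## 5 Necessity of the Threshold

It may seem that the repeated tripling in the preceding proof is wasteful. We show that a geometric growth of this kind can really occur.

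An exchange identity does two things. It forces $x'$ and $y'$ into any closed set that contains $x$ and $y$. It also allows $P(x')$ to be as small as a product of two earlier probabilities. We build a long chain of forced configurations whose weights are repeatedly squared, and place a contradiction at its end. The model then violates only identities that involve the last, extremely rare, configuration. An exact model, however, cannot avoid that configuration.

The difficulty is that an exact model may break the chain by discarding some improbable configuration on which the chain depends. We prevent this by placing such configurations in large families, to which Lemma 3 applies. We establish the result through a series of propositions and a final theorem.

**The counter.** Fix integers $B,k\ge1$. For $h=1,\dots,B$, *block* $h$ contains two $k$-bit numbers $\alpha^h$ and $\beta^h$, with bits $\alpha^h_l$ and $\beta^h_l$ for $0\le l<k$. Bit $0$ is the least significant. The block also contains carry bits $\kappa^h_0,\dots,\kappa^h_k$. We call all these variables *originals*, and give each a *twin* in the same block.

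The *register* $R_0$ consists of the $\alpha$ bits and their twins. The register $R_1$ consists of all the other bits. We abbreviate $\nu^h=\alpha^h_0\oplus\beta^h_0$ and put $\kappa^0_k=1$. Let $\Sigma$ be the following set of constraints, for all $h$ and $0\le l<k$:

- (i) $\kappa^h_0=1$ and $\kappa^h_{l+1}=\kappa^h_l\beta^h_l$;
- (ii) $\alpha^h_l=\beta^h_l\oplus\nu^h\kappa^h_l$ and $\nu^h\kappa^h_k=0$;
- (iii) $\alpha^h_l\le\kappa^{h-1}_k$;
- (iv) each original equals its twin.

Let $\Sigma_0$ consist of $\Sigma$ and the constraints $\nu^h=0$. Let $\Sigma_1$ consist of $\Sigma$, the constraints $\nu^h=\kappa^{h-1}_k(1-\kappa^h_k)$, and $\kappa^B_k=0$. Each constraint involves at most five variables, which form its *scope*.

The graph $G_R$ on $R_0\cup R_1$ makes every scope complete. It also links each twin of block $h$ to all originals of blocks $h$ and $h+1$.

Proposition 6 says that the solutions form a long sequence in which the two registers advance alternately.

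**Proposition 6** *Let $L=2B(2^k-1)$. The solutions of $\Sigma$ can be listed as $r_0,\dots,r_L$ so that:*

1. *the solutions of $\Sigma_i$ are the $r_t$ with $t\equiv i\pmod2$;*
2. *for $t<t'$, the solutions $r_t$ and $r_{t'}$ differ only inside $R_i$ iff $t'=t+1$ and $t\equiv i\pmod2$;*
3. *any two distinct solutions differ on a connected set of $G_R$.*

*Moreover, $G_R$ is 9-colorable.*

Proof:

Constraints (i) and (ii) say that $\alpha^h=\beta^h+\nu^h\le2^k-1$, and that $\kappa^h_k=1$ iff $\beta^h=2^k-1$. A block is thus determined by its *load* $\alpha^h+\beta^h$, which ranges from $0$ to $2(2^k-1)$.

Constraint (iii) says that a block after the first has positive load only if the preceding block has maximum load. There is therefore exactly one solution $r_t$ with total load $t$, for $0\le t\le L$.

Only the first block with less than maximum load can have $\nu^h=1$, and it does so iff $t$ is odd. This gives (1).

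The content of $R_0$ determines, and is determined by, $\sum_h\alpha^h=\lceil t/2\rceil$. The same holds for $R_1$ and $\sum_h\beta^h=\lfloor t/2\rfloor$. This gives (2).

Two solutions differ on an interval of blocks. In each of those blocks they differ at an original and at its twin. The links between twins and originals then give (3).

Finally, use four colors for the bits $\alpha^h_0$, the other $\alpha$ bits, the bits $\beta^h_0$, and the other $\beta$ bits. Use two colors for $\kappa^h_l$ with $l<k$, according to the parity of $l$. Use two more for $\kappa^h_k$, according to the parity of $h$, and one for all twins. □

**The graph.** For each constraint $C$ of $\Sigma_0\cup\Sigma_1$, add a binary *switch* $\sigma_C$, linked to the scope of $C$.

Add ten *control variables*, each with 16 values. They are four *pairs* $(a_j,b_j)$, $1\le j\le4$, and two *flags* $f_0,f_1$. Link each control variable to every other variable, with two exceptions:

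- $a_j$ is not linked to $b_j$;
- $f_i$ is not linked to any variable of $R_i$.

Call the resulting graph $G$. We write a configuration as $(s,r,\sigma)$, where $s$ is the *state* of the control variables, $r$ is the content of the registers, and $\sigma$ is the setting of the switches. We write $[s,t]$ for $(s,r_t,\mathbf 1)$, in which all switches are on.

**The states.** Table 1 lists the *core states*. In all of them $b_2=b_3=b_4=f_0=f_1=0$. They are written $(a_1b_1;a_2;a_3a_4)$, with $a_3a_4$ omitted when it is $00$. We put $p_0=(11;0)$ and $p_1=(01;0)$.

| Name | States, in order |
|---|---|
| Path $\Pi_0$ | $(01;0),(01;1),(21;1),(21;2),(20;2),(20;3),(10;3),(10;0)$ |
| Path $\Pi_1$ | $(11;0),(11;4),(31;4),(31;5),(30;5),(30;6),(00;6),(00;0)$ |
| Directed cycle $\Gamma$ | $p_0,(11;0;10),(11;0;11),(11;0;01)$, and back to $p_0$ |
| Start | $o=(01;0;20),\ p_1$ |

Table 1: The core states.

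The four ends of the two paths form the *square*. Two consecutive states in a row of the table form a *wire*, so there are 19 wires. We denote the start wire by $e_0$.

The ends $s,s'$ of a wire $e$ differ in a single variable. Their *shadows* $s^e,s'^e$ are obtained by giving the other variable of that pair a new value $*_e$, which is used for no other purpose. Sixteen values per variable are enough for this. The four states $s,s',s^e,s'^e$ form the *rectangle* of $e$.

Finally, let $p_i^*$ be $p_i$ with $f_i=1$. The core states, the shadows, $p_0^*$ and $p_1^*$ are the *listed states*.

Lemma 7 says that listed states meet only where they were meant to.

**Lemma 7** *If two distinct listed states agree outside one pair, then they both lie in the square or both lie in one rectangle. If they agree outside $f_i$, then they are $p_i$ and $p_i^*$.*

Proof:

The state $p_i^*$ is the only one with $f_i\ne0$. This proves the second claim and excludes $p_i^*$ from the first.

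Fix a pair, and group the core states into classes that agree outside it. Table 1 shows that every class is a single state, the two ends of a wire, or the square.

The value $*_e$ occurs only in the two shadows of $e$. A shadow of $e$ can therefore agree with another state outside a pair only if $e$ runs along that pair. It then joins the class formed by the ends of $e$. □

**The model.** For $T\in\{\Sigma,\Sigma_0,\Sigma_1\}$, define
$$\Psi_T(r,\sigma)=\prod_{C\in T\text{ violated by }r}2(1-\sigma_C).$$
This is a product of functions of complete sets. Its sum over all $(r,\sigma)$ is $\mu$, the number of such pairs. Under $\Psi_T/\mu$ the content $r$ is uniform. Given $r$, the switches of violated constraints of $T$ are off, and the other switches are independent fair bits. Also, $\Psi_T(r,\mathbf 1)$ is $1$ if $r$ solves $T$, and $0$ otherwise.

A state $s$ is a *pool of type $T$* if it is given the weights $W(s,r,\sigma)=\Psi_T(r,\sigma)$. There are 31 pools:

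- the shadows of the wires of $\Pi_i$ are pools of type $\Sigma_i$;
- $p_0^*$, $p_1^*$ and $p_1^{e_0}$ are pools of type $\Sigma$.

All other nonzero weights are given in Table 2, where $z_t=2^{-2^t}$. Note that $z_{t+1}=z_t^2$.

| Configuration | Weight |
|---|---|
| $[s,t]$, for $s$ on $\Pi_i$ (ends included) and $t\equiv i\pmod 2$ | $z_t$ |
| $[p_i,t]$, for $t\equiv i\pmod 2$ | $z_{t+1}$ |
| $[(00;0),t]$ for even $t$, and $[(10;0),t]$ for odd $t$ | $1$ |
| $[o,0]$ | $\mu$ |
| $[o^{e_0},0]$ | $2\mu$ |
| $[s^e,L]$, for each wire $e$ of $\Gamma$ directed from $s$ to $s'$ | $\mu$ |
| $[s'^e,L]$, for the same wires | $2\mu$ |

Table 2: Weights outside the pools.

Let $P$ be $W$ normalized. The pools weigh $31\mu$ and the last four rows weigh $15\mu$. The first three rows weigh at most $16(L+1)\le16\mu$. Hence each pool, and each configuration in the last four rows, has probability at least $1/64$.

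Proposition 8 shows that the identities fail only at the end of the count.

**Proposition 8** *The model satisfies $\eta(P)\le z_{L+1}$.*

Proof:

Consider a nontrivial exchange of $x$ and $y$, with states $s$ and $s'$ and parts $D_1$ and $D_2$. By symmetry we may assume $W(x)W(y)>0$. There are three cases.

*Case 1: $s=s'$.* If $s$ is a pool, the identity holds because $\Psi_T$ is a product over complete sets. Otherwise $x=[s,t]$ and $y=[s,t']$. These differ on a connected set by Proposition 6, so no nontrivial exchange exists.

*Case 2: the states differ in some $a_j$ or $b_j$.* The only non-neighbor of either variable is the other. Hence $D_1\cup D_2=\{a_j,b_j\}$, and $x$ and $y$ share the same $(r,\sigma)$. By Lemma 7, $s$ and $s'$ are opposite corners of the square or of a rectangle, and the exchange produces the other two corners. One of $s,s'$ is a core state, so $(r,\sigma)=(r_t,\mathbf 1)$ for some $t$.

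- In the square, one diagonal has weights $z_t,z_t$ and the other has weights $z_{t+1},1$. The identity holds.
- In a rectangle of $\Pi_i$, the shadow has positive weight, so $t\equiv i$. Both core states weigh $z_t$ and both shadows weigh $1$. The identity holds.
- In the start rectangle we must have $t=0$. The diagonal products are $\mu\cdot1$ and $z_0\cdot2\mu$. The identity holds.
- In a rectangle of $\Gamma$ we must have $t=L$, and the core state must be $p_0$. Since $L$ is even, $W(x)W(y)\le2\mu z_{L+1}$, while $W(x')W(y')=0$. After normalization the error is at most $z_{L+1}$.

*Case 3: the states differ only in flags.* Suppose $f_i\in D_1$. Then $D_2\subseteq R_i$. The other flag is linked to both $f_i$ and $R_i$, so it lies in neither part. By Lemma 7 we may write $x=[p_i,t]$ and $y=(p_i^*,r,\sigma)$. Swapping on $D_2$ gives $x'=(p_i,\hat r,\mathbf 1)$ and $y'=(p_i^*,\check r,\sigma)$.

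This swap is also an exchange on the registers and switches alone. Therefore
$$\Psi_\Sigma(\hat r,\mathbf 1)\,\Psi_\Sigma(\check r,\sigma)=\Psi_\Sigma(r_t,\mathbf 1)\,\Psi_\Sigma(r,\sigma)>0.$$
It follows that $\hat r=r_{t'}$ for some $t'$, and that $W(y')=W(y)$.

Now $r_t$ and $r_{t'}$ are distinct and differ only inside $R_i$. By Proposition 6, $\{t,t'\}=\{u,u+1\}$ with $u\equiv i$. Since $p_i$ is the first state of $\Pi_{1-i}$, both $[p_i,u]$ and $[p_i,u+1]$ weigh $z_{u+1}$. The identity holds. □

Proposition 9 shows that the configurations which drive the chain cannot be discarded, although each is exponentially rare.

**Proposition 9** *Let $S$ be closed, with $P(S)>1-2^{-21}$. If $s$ is a pool of type $T$ and $r_t$ solves $T$, then $[s,t]\in S$.*

Proof:

Suppose not. The switches are pairwise unlinked. By Lemma 3(1), there is a constraint $C$ such that $(s,r_t,\sigma^C)\notin S$, where $\sigma^C$ has only the switch of $C$ on.

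Fix $s$, $\sigma^C$ and the values of $r_t$ on the scope of $C$. Apply Lemma 3(2) to the uniform distribution on the remaining register variables. The scope has at most five variables and $G_R$ is 9-colorable. Hence at least a fraction $2^{-14}$ of all contents $r$ agree with $r_t$ on that scope and satisfy $(s,r,\sigma^C)\notin S$.

For each such $r$, the setting $\sigma^C$ has positive probability given $s$ and $r$. By Lemma 3(1) again, there is a switch such that every $\sigma$ agreeing with $\sigma^C$ at that switch has $(s,r,\sigma)\notin S$. This event has conditional probability at least $1/2$.

The complement of $S$ therefore has probability at least $2^{-6}\cdot2^{-14}\cdot2^{-1}=2^{-21}$, a contradiction. □

Proposition 10 follows the chain to its end.

**Proposition 10** *The model satisfies $\operatorname{dist}_G(P)\ge2^{-21}$.*

Proof:

Suppose $G$ is an I-map of $Q$ and $\|P-Q\|<2^{-21}$. The support $S$ of $Q$ is closed, and $P(S)>1-2^{-21}$. So $S$ contains the configurations of Proposition 9 and those in the last four rows of Table 2.

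Exchanging $[o,0]$ with $[p_1^{e_0},0]$ shows that $[p_1,0]\in S$.

Suppose inductively that $[p_{1-i},t]\in S$, where $t\equiv i\pmod 2$. The state $p_{1-i}$ begins $\Pi_i$. For a wire $e$ from $s$ to $s'$ on that path, exchanging $[s,t]$ with $[s'^e,t]$ gives $[s',t]$. Hence both ends of $\Pi_i$ occur in $S$ with counter value $t$. They are opposite corners of the square, and exchanging them gives $[p_i,t]\in S$.

If $t<L$, the configurations $[p_i,t]$ and $[p_i^*,t+1]$ differ only in $f_i$ and inside $R_i$. Exchanging them gives $[p_i,t+1]\in S$, which continues the induction. Since $L$ is even, we conclude that $Q[p_0,L]>0$.

For each wire $e$ of $\Gamma$, directed from $s$ to $s'$, the exchange identity reads
$$Q[s',L]\;Q[s^e,L]=Q[s,L]\;Q[s'^e,L].$$
Under $P$, the configuration $[s'^e,L]$ is more probable than $[s^e,L]$ by at least $1/64$. So $Q[s'^e,L]>Q[s^e,L]>0$. Hence $Q[s',L]>Q[s,L]$ whenever $Q[s,L]>0$. Going once around $\Gamma$, we obtain $Q[p_0,L]>Q[p_0,L]$, which is impossible. □

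We can now state the main result.

**Theorem 11** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Whenever $n\ge n_0$ and $80\le w\le n$, there are a graph $G$ of treewidth at most $w$ and a strictly positive model $P$ on $n$ binary variables such that*
$$\operatorname{def}_G(P)<2^{-2^{\,cn2^{cw}}}\qquad\text{and}\qquad\operatorname{dist}_G(P)>\delta.$$

Proof:

In the construction above, replace each control variable by four pairwise linked bits that inherit its neighbors. The exchanges are unchanged, so Propositions 8 and 10 still hold.

A block has $6k+2$ register variables and at most $6k+6$ switches, hence at most $20k$ variables. There are thus at most $20kB+40\le60kB$ variables. The 40 control bits together with two consecutive blocks form a bag, so the treewidth is less than $40k+40$.

Since $L\ge B2^k\ge2kB$, there are at most $2^{30L}$ configurations. By Lemma 2 and Proposition 8, the defect is at most $2^{38L-2^{L-1}}$.

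Choose $J$, depending only on $\delta$, with $1-(1-2^{-42})^{J/2}>\delta$. Put
$$k=\max\{1,\lfloor w/(100J)\rfloor\},\qquad B=\lfloor n/(60kJ)\rfloor.$$
For large $n$ we have $B\ge1$, and the treewidth is at most $w$. Since $2^k/k\ge2^{k/2}/2$ and $k\ge w/(200J)$,
$$L\ge\frac{n2^k}{120kJ}\ge\frac{n}{240J}\,2^{w/(400J)}.$$

Take $J$ copies and pad with isolated bits to reach $n$ variables. By Lemma 4 the distance exceeds $\delta$. The defect is at most $J2^{38L-2^{L-1}}$, which is less than $2^{-2^{L/2}}$ for large $n$. We may therefore take $c=1/(480J)$.

Finally, the defect and the distance are continuous in the model. Mixing in a sufficiently small amount of the uniform distribution makes the model strictly positive and preserves both strict inequalities. □

Theorems 5 and 11 together give the order of growth of the threshold.

**Corollary 12** *For fixed $\delta\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and $80\le w\le n$,*
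$$c\,n\,2^{cw}\le\log_2\log_2\frac1{\tau(n,w,\delta)}\le C\,n\,2^w.$$
*In particular, the middle expression is $\Theta(n)$ for every fixed $w\ge80$, and is $2^{\Theta(n)}$ when the graph is unrestricted.*

The control variables have high degree, but the phenomenon does not depend on this.

**Corollary 13** *For every $\delta\in(0,1)$ there is a $c>0$ such that, for all large $n$, some graph of maximum degree three and treewidth at most 81 carries a strictly positive model on $n$ binary variables with defect less than $2^{-2^{cn}}$ and distance greater than $\delta$.*

Proof:

Take the binary construction with $k=1$. It has $L=2B$, bags of size at most 80, and $O(B)$ links. Assign each link to a bag that contains it, and list the links in the order of their bags.

Replace each variable by a path of copies, one for each of its links, in the listed order. Join the two copies that belong to the same link. The new graph has degree at most three and $O(B)$ nodes.

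For each link, form a bag from its two copies and the most recent earlier copy, if any, of each variable in its old bag. These bags show that the treewidth is at most 81.

Let the new model give all copies of a variable the same value, distributed according to $P$. Call such configurations *consistent*. Exchanges of consistent configurations correspond exactly to exchanges in the old graph, so $\eta$ is unchanged.

Let $Q$ have the new graph as an I-map. If $Q$ gives no mass to consistent configurations, its distance from the new model is one. Otherwise, conditioning $Q$ on consistency gives a model with the old graph as an I-map, and does not decrease $\sum_x\min\{P(x),Q(x)\}$. Thus the distance remains at least $2^{-21}$.

The proof is completed by Lemmas 2 and 4, as in Theorem 11. □

To illustrate these results, suppose that one of the displayed relations is tested on $s$ independent observations from such a model, with defect $\epsilon$. The corresponding $\tilde P$ satisfies the relation exactly, and the two laws of the sample are within cross-entropy $s\epsilon$. By Pinsker's inequality, any test of level $\alpha$ rejects with probability at most $\alpha+\sqrt{s\epsilon/2}$. For the models of Corollary 13, refuting any single relation therefore takes doubly exponentially many observations, although the model is far from satisfying the relations jointly.

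## 6 Uniformly Positive Models

The models of Section 5 have extremely small conditional probabilities. Theorem 14 shows that, when these are excluded, a single exponential in the treewidth suffices. No bound on the degree is needed.

**Theorem 14** *If $G$ has treewidth at most $w$ and $P$ is $\gamma$-positive, then*
$$\operatorname{dist}_G(P)\le11\,n^{3/2}(2/\gamma)^{w+1}\sqrt{\operatorname{def}_G(P)}.$$

Proof:

Put $\epsilon=\operatorname{def}_G(P)$. We may assume $n\epsilon\le1$. Let $g=\ln P'$. For a base configuration $x$ and a set $U\subseteq N$, define
$$g_U(y)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,g(y_V,x_{N\setminus V}).$$
By Möbius inversion, $g=\sum_Ug_U$. The term $g_U$ depends only on $y_U$. It vanishes unless $U\subseteq\{v\}\cup\pi(v)$ for some $v$, and it vanishes at $y$ if $y$ agrees with $x$ somewhere in $U$.

Call $U$ *bad* if it lies in some $\{v\}\cup\pi(v)$ and is not complete in $G$. There are at most $n2^{w+1}$ bad sets.

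Fix a bad $U$ and unlinked $a,b\in U$. Let $\tilde P$ belong to the separation with $X=\{a\}$ and $Y=\{b\}$. Then $\ln\tilde P$ is the sum of a function free of $a$ and a function free of $b$. Its alternating sum over $U$ is therefore zero. Hence
$$\max_y|g_U(y)|\le\sum_{z:\ z_{N\setminus U}=x_{N\setminus U}}\left|\ln\frac{P'(z)}{\tilde P(z)}\right|.$$

Draw $x$ from $P$. Since $P(z_{N\setminus U})\le\gamma^{-|U|}P(z)$, the expectation of the right side is at most $\gamma^{-(w+1)}E_P|\ln(P'/\tilde P)|$.

For any positive model $Q$, the inequality $\ln u\le u-1$ gives
$$E_P|\ln(P/Q)|\le K(P,Q)+2\|P-Q\|\le K(P,Q)+\sqrt{2K(P,Q)}.$$
Both $K(P,P')$ and $K(P,\tilde P)$ are at most $n\epsilon$, so $E_P|\ln(P'/\tilde P)|\le5\sqrt{n\epsilon}$. Some base configuration therefore satisfies
$$\sum_{U\text{ bad}}\max_y|g_U(y)|\le\theta,\qquad\text{where }\theta=5n(2/\gamma)^{w+1}\sqrt{n\epsilon}.$$

Delete the bad terms from $g$, exponentiate and normalize. The result $Q$ is a product over complete sets of $G$, so $G$ is an I-map of it. Also $Q\ge e^{-2\theta}P'$. Hence $\|P-Q\|\le\sqrt{n\epsilon/2}+2\theta$, which gives the claim. □

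Proposition 15 shows that the exponential in $w$ cannot be removed.

**Proposition 15** *For every $\delta\in(0,1)$ there is a $c>0$ such that, for all large $w$ and all $n\ge w$, some $1/4$-positive model on $n$ binary variables has defect at most $e^{-cw}$ and distance greater than $\delta$, on a graph of treewidth at most $w$.*

Proof:

Let $k$ be large and odd. Take four groups $U_1,U_2,V_1,V_2$ of $k$ bits each. Let $G$ be the complete bipartite graph between $U_1\cup U_2$ and $V_1\cup V_2$.

Draw hidden fair bits $h_1,h_2$. The bits of $U_1$ and $V_1$ copy $h_1$, those of $V_2$ copy $h_2$, and those of $U_2$ copy $h_1\oplus h_2$. Each copy is flipped independently with probability $1/4$. The resulting model $P$ is $1/4$-positive.

In a separation with $X$ and $Y$ nonempty, $Z$ contains a whole side of $G$. Majority votes on either side recover $(h_1,h_2)$ except with probability at most $p=2e^{-k/8}$, by Hoeffding's inequality. The visible bits are independent given the hidden ones. By Fano's inequality,
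$$I(X;Y\mid Z)\le H(h_1,h_2\mid Z)\le e^{-\Omega(k)}.$$

Suppose $G$ is an I-map of $Q$ and $\|P-Q\|<1/20$. By Lemma 3(2), with $\gamma=1/4$ and $\chi=2$, the model $Q$ is strictly positive. By the Hammersley–Clifford theorem it is then a product over complete sets. Fix $u\in U_2$. Under $Q$, the log-odds of $u=1$ given $V_1\cup V_2$ is a function of $V_1$ plus a function of $V_2$. Let $g$ be $1$ when this sum is positive, and $0$ otherwise.

Let $f$ be the exclusive or of the majorities of $V_1$ and $V_2$. Choose two values of $V_1$ with opposite majorities, and likewise for $V_2$. The two diagonal sums of the log-odds over the four combinations are equal. So $g$ and $f$ disagree on at least one combination. Under $P$ the two groups are independent and their majorities are fair bits. Averaging gives $P(g\ne f)\ge1/4$.

Since $P(f\ne h_1\oplus h_2)\le p$, it follows that
$$P(u=f)-P(u=g)=\tfrac12\big[P(g\ne h_1\oplus h_2)-P(f\ne h_1\oplus h_2)\big]\ge\tfrac18-p.$$
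On the other hand, $g$ is the best predictor of $u$ from $V_1\cup V_2$ under $Q$, so $Q(u=f)-Q(u=g)\le0$. Hence $2\|P-Q\|\ge1/8-p$, a contradiction for large $k$.

The distance is therefore at least $1/20$. Apply Lemma 4 with a number $J$ of copies depending only on $\delta$, and with $k$ the largest odd integer not exceeding $w/(4J)$. □

## 7 Related Work

**Comparison with Xiang and Wong**

The report [15] grows a chordal graph until no link lowers the entropy by a threshold amount, and asks whether the result is an I-map whose distribution equals the model. Its claim that single-link search always succeeds fails for parity-like models, as was later pointed out in [16]. We do not use that claim. Our question concerns the connection between its two goals, correct relations and a correct distribution, once a threshold is present. Corollary 12 quantifies what is gained by restricting the search to chordal graphs.

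**Comparison with exact results without positivity**

Moussouris [13] showed that a model with zeros can have an I-map over which it does not factorize. Geiger, Meek and Sturmfels [3] described independence relations by quadratic binomials, which are the exchange identities used here. Kahle, Rauh and Sullivant [8] showed that the ideal generated by these binomials need not be radical. Kahle and Sullivant [9] gave conditions on the support under which factorization is restored. Closed sets correspond to the topological Markov fields of Chandgotia et al. [2].

These works concern exact relations. We know of no earlier quantitative lower bound on the threshold for binary variables.

**Comparison with Abbeel, Koller and Ng**

The estimator in [1] uses the Möbius expansion from the proof of the Hammersley–Clifford theorem. It learns factor graphs of bounded connectivity whose conditional probabilities are bounded below. Theorem 14 uses the same expansion. We apply it to the projected distribution at a random base configuration, so that a bound on conditional mutual information is enough and the degree may be arbitrary.

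**Comparison with approximate implication**

Kenig and Suciu [10] proved that implications among saturated independence relations survive approximation with a polynomial loss. Kaced and Romashchenko [7] exhibited information inequalities that follow from exact independence but not from its approximate versions. Both works concern what can be deduced about other entropic quantities, while we ask for a nearby model. Theorem 11 shows that this is a much stronger demand, even for saturated relations.

For quantum states, a single approximate relation can already be far from every exact one [5]. For classical models a single relation can always be repaired by $\tilde P$, and the difficulty lies in repairing all of them at once.

**Comparison with error bounds for polynomial equations**

For a fixed graph, the existence of some positive threshold follows from compactness. Łojasiewicz inequalities bound the distance to a variety by a power of the error in its equations [6], and repeated squaring is the classical reason that this power can be exponentially small. The linear correction in Theorem 5 is an instance of Hoffman's bound [4]. Simulating counters by binomial relations goes back to Mayr and Meyer [12].

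In those constructions the equations can be chosen freely. Here all equations are dictated by a graph, there may be exponentially many squarings in the number of variables, and the distance must remain constant although the forced configurations are very rare. The pools and switches of Section 5 are what make this possible. We have not determined the constant in the exponent of $2^{\Theta(w)}$, or the least treewidth at which doubly exponential behavior begins.
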